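\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Trimmed-Mean Criterion for Limited-Trust Diffusion over Spatial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the noisy limited-trust diffusion model of Leon, Etesami, and Nagi on networks of polynomial growth. We assume that the inferior alternative is risk-dominant, that adopting the superior one always raises social welfare, and that players are at least half as sensitive to welfare as to their own utility. At low noise, a trimmed mean of the trust limits gives a market share that the superior alternative reaches in a time independent of the population size $n$, wherever the trusting players are located. If all limits exceed an explicit critical value by a fixed margin, it takes the whole network in time $O(\log n)$ with high probability. The criterion is sharp when the limits take finitely many values, all below half of the largest possible loss from adoption. In that case we construct periodic weighted networks on which the inferior alternative keeps essentially the remaining share for a time $\exp(\Omega(n^{1/3}))$. For the first payoff matrix simulated in the original paper, we obtain the exact guaranteed share for every portion of trusting players, and the critical trust limit is $5/9$ under equal sensitivities. Even on unweighted graphs, bringing every adoption threshold below one half does not ensure fast diffusion.
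\end{abstract}

\section{Introduction}

Consider a region whose residents all use one payment service when a better one becomes available. Whoever switches first loses something, because most nearby shops and friends have not switched yet. Some residents accept a small loss of this kind when their neighbors gain from it, and others do not. The provider may be able to estimate how such goodwill is distributed, but it is unlikely to know who deals with whom. What share of the market can it count on, and how long must it wait?

Leon, Etesami, and Nagi \cite{LEN} modeled this situation through limited-trust equilibrium (LTE) \cite{MGN}. Each player favors the alternative that maximizes social welfare, provided that its own loss stays within a trust limit. They analyzed a mean-field approximation of the resulting dynamics and showed that the noiseless version is a linear threshold model. They left two questions open: what happens when only some players are trusting, and whether the convergence time admits a high-probability bound.

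Both questions concern a non-reversible Markov chain, so the usual analysis through a potential function does not apply directly. The threshold model suggests that, on locally connected networks, it should suffice for trust to bring the average adoption threshold below $1/2$. We show that this is false. LTE players make their two kinds of mistakes at different rates, and a network can use the difference to neutralize a definite fraction of its most trusting members. The relevant quantity is the average trust that remains after this fraction is discarded.

We work on networks of polynomial growth, under the assumptions \eqref{eq:assume} on the payoffs and sensitivities. Our contributions are the following.
\begin{itemize}
\item For arbitrary trust limits, we give a share that the superior alternative reaches in a time independent of the network size, once the noise is below an explicit level (Theorem \ref{thm:share}).
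\item If all limits are at least some $\delta$ above an explicit value $\delta_c$, we prove that at low noise it takes the whole network in time $O(\log n)$ with high probability (Theorem \ref{thm:time}).
\item We construct weighted networks showing that the share cannot be improved. The construction covers finitely many trust levels below half of the largest possible loss. For a range of payoffs, it also covers mixtures of self-interested players and players with a larger common limit (Theorem \ref{thm:slow}). In these ranges we obtain the exact critical portion and critical trust limit (Corollaries \ref{cor:portion} and \ref{cor:critical}).
\item We show that the prediction based on thresholds also fails on unweighted graphs at low noise (Theorem \ref{thm:simple}). We do not determine the exact critical limit for that class.
\end{itemize}

\subsection{Related Work}

Noisy best response selects the risk-dominant convention in the models of \cite{KMR,Blume}. Ellison \cite{Ell93,Ell00} showed that selection is fast on rings and lattices. For logit choice, Young \cite{Young06,Young11} obtained size-independent waiting times on close-knit networks, and Montanari and Saberi \cite{MS} characterized the low-noise hitting time on general graphs. These general results use reversibility. The non-reversible results in \cite{MS} concern grids and expanders. Our proof of Theorem \ref{thm:share} applies Young's method of isolating bounded groups to a reversible process that bounds the LTE dynamics.

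The bounds in \cite{KY,ABPY} require no geometric assumption, but they need enough noise relative to the payoff gain. State-dependent mistakes can change the long-run outcome \cite{BL}, and conditions under which selection survives on networks are given in \cite{Peski10,Newton}. Those conditions concern stochastic stability in a fixed population. Static equilibria with random thresholds are studied in \cite{Peski21}. To our knowledge, none of this work identifies the trust needed for fast LTE diffusion.

Our slow networks implement an error-correcting rule of Toom \cite{Toom}, whose finite version was analyzed in \cite{BS,Gacs}. Bennett and Grinstein \cite{BG} explained how irreversibility allows such a rule to preserve a disfavored phase. Closest to our mechanism, Stahl, Lake, and Khemani \cite{SLK} obtain Toom-like dynamics from an Ising model coupled to two heat baths. Here the update rule is prescribed, only the network may be designed, and the design must match a bound that holds on all networks in the class. We also use redundancy in the manner of von Neumann \cite{vN}. The proof of Theorem \ref{thm:time} uses the decision-tree inequality of \cite{OSSS}, following \cite{DRT} and the exploration procedure of Hartarsky \cite{Har}.

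\subsection{Organization and Notation}

Section \ref{sec:prelim} describes the model. Section \ref{sec:fast} gives the guarantees, and Section \ref{sec:slow} gives the networks that match them. Section \ref{sec:num} works out an example, and Section \ref{sec:concl} concludes. The theorems are proved in the appendices.

\noindent{\bf Notation:} A network on $[n]=\{1,\dots,n\}$ has symmetric weights $w_{ij}\ge0$, no loops, and degrees $k_i=\sum_jw_{ij}>0$ with average $\bar k$. We write $\vol(S)=\sum_{i\in S}k_i$ and $w(S,S')=\sum_{i\in S,j\in S'}w_{ij}$. The \emph{share} of $S$ is $\vol(S)/\vol([n])$. The set of players within $r$ edges of $i$ is $\ball(i,r)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Diffusion under Limited-Trust Equilibrium}

Each player uses $A$ or $B$. Per unit of edge weight, two $A$-players each receive $a$ and two $B$-players each receive $b$. In a mixed pair, the $A$-player receives $c$ and the $B$-player receives $d$. As in \cite{LEN}, $a>d$, $b>c$, and $a>b$, so $A$ is the superior alternative. Put
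\[
D=a+b-c-d,\qquad q_u=\frac{b-c}{D},\qquad q_w=\frac{2b-c-d}{2D}.
\]
Suppose that a weighted fraction $y$ of the neighbors of $i$ uses $A$. Choosing $A$ instead of $B$ then changes the utility of $i$ by $Dk_i(y-q_u)$ and social welfare by $2Dk_i(y-q_w)$. Let $\beta>0$ and $\beta'$ be the sensitivities to these two changes. Throughout the paper we assume
\begin{equation}\label{eq:assume}
c+d>2b,\qquad b-c>a-d,\qquad \beta'\ge\beta/2 .
\end{equation}
The first condition says that $q_w<0$. This is the case without social welfare gap in \cite{LEN}; otherwise the all-$B$ state is absorbing at every trust level. The second says that $q_u>1/2$, so $B$ is risk-dominant. The third includes the choice $\beta'=\beta$ used in all simulations of \cite{LEN}. Whenever $\beta$ is taken large, the ratio $\beta'/\beta$ is held fixed.

Player $i$ accepts a loss of at most $\delta_ik_i$, where $\delta_i$ is its normalized trust limit (written $\delta_i'$ in \cite{LEN}). The loss from choosing $A$ never exceeds $(b-c)k_i$, so we take $\delta_i\in[0,b-c]$. The adoption threshold of $i$ is $q_i=q_u-\delta_i/D$. Players revise at the rings of independent Poisson clocks of rate one. Under \eqref{eq:assume}, the rule of \cite{LEN} takes the following form.

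\medskip\noindent\underline{LTE Diffusion Model}\quad A revising player $i$ chooses $A$ with probability $1/(1+e^{-\beta k_ig_i(y)})$, where
\begin{equation}\label{eq:rule}
g_i(y)=\begin{cases}
D(y-q_u), & y<q_i,\\
2(\beta'/\beta)D(y-q_w), & q_i\le y<q_u,\\
+\infty, & y\ge q_u .
\end{cases}
\end{equation}
The model in \cite{LEN} has unit weights, and we allow general weights as in \cite{Young06}. A \emph{self-interested} player is one that follows \eqref{eq:rule} with $\delta_i=0$. The all-$A$ state is the only absorbing state. We write $T_A$ for its hitting time and $\sigma_B(t)$ for the share of the $B$-players at time $t$.

We attach an independent uniform \emph{mark} in $[0,1]$ to each ring. The player chooses $A$ when the mark is below the prescribed probability. The function $g_i$ is nondecreasing in $y$ and in $\delta_i$. Hence, with the same clocks and marks, lowering the probabilities of $A$ or holding some players at $B$ can only enlarge the set of $B$-players. All comparisons below use this coupling.

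\subsection{Spatial Networks}

Some geometric restriction is needed. On a complete graph with unit weights and all $\delta_i<b-c$, even the first departure from all-$B$ takes a time exponential in $n$.

\begin{definition}
For positive integers $K$ and $m$, the class $\mathcal G(K,m)$ consists of the networks whose positive weights lie in $[1/K,K]$ and which satisfy $|\ball(i,r)|\le Kr^m$ for all $i$ and $r\ge1$.
\end{definition}

An \emph{$m$-dimensional periodic family} $(G_L)$ places a copy of a fixed finite cell of players at every site of the torus $\ZZ_L^m$. Its weights and trust limits are translation invariant and do not depend on $L$, and its edges have bounded range. Such a family has $n=\Theta(L^m)$ and lies in a single class $\mathcal G(K,m)$.

\section{Guaranteed Share and Convergence Time}\label{sec:fast}

In this section, we ask what the distribution of trust ensures when nothing more than $K$ and $m$ is known about the network. Three constants enter the answer:
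\begin{equation}\label{eq:const}
\delta_0=\frac{(b-c)-(a-d)}{2},\qquad
\Gamma=\frac{\beta'}{\beta}(d-c),\qquad
\vartheta=\frac{\delta_0}{\Gamma}.
\end{equation}
The limit $\delta_0=D(q_u-1/2)$ brings a threshold down to $1/2$. The constant $\Gamma$ is the limit of the middle line of \eqref{eq:rule} as $y\uparrow q_u$. By \eqref{eq:assume}, we have $0<\delta_0<(b-c)/2$ and $\Gamma>b-c$, so $\vartheta<1/2$.

\subsection{The Trimmed Mean of Trust}

For $u\in(0,1]$, let $Q(u)$ be the least $\delta$ such that the players with $\delta_i\le\delta$ have share at least $u$. We call $Q$ the \emph{trust distribution}.

\begin{definition}
The trimmed mean of trust at level $z\in(0,1]$ is
\[
M(z)=\frac1z\int_0^{(1-\vartheta)z}Q(u)\,du .
\]
\end{definition}

In words, take the least trusting share $z$ of the population, set the limits of its most trusting fraction $\vartheta$ to zero, and average. The function $M$ is nondecreasing.

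\begin{theorem}\label{thm:share}
Fix the payoffs and sensitivities subject to \eqref{eq:assume}, and fix $K$, $m$, and $\eps>0$. There is a constant $T$ with the following property. For every network in $\mathcal G(K,m)$, every assignment of trust limits, and every $z\in(0,1]$ such that
\begin{equation}\label{eq:crit}
z\big(M(z)-\delta_0\big)\ge\frac{\log2}{\beta\bar k}+\eps ,
\end{equation}
we have $\PP(\sigma_B(t)\ge z)\le e^{-n/T}$ for all $t\ge T$ and all initial states.
\end{theorem}

We say that a trust distribution \emph{guarantees} a share $s$ if, for all $K,m$ and all large $\beta$, there is a $T$ such that $\PP(1-\sigma_B(t)<s)\le e^{-n/T}$ for $t\ge T$, from every initial state, on every network in $\mathcal G(K,m)$ with that distribution. The supremum of such $s$ is the \emph{guaranteed share}. By Theorem \ref{thm:share}, it is at least $1-z$ whenever $M(z)>\delta_0$.

\subsection{Comparison with Potential Games}

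The trimmed mean comes from a one-parameter family of reversible processes, each less favorable to $A$ than the LTE dynamics.

\begin{lemma}\label{lem:minorant}
Let $\mu\in(0,1)$ and $\tau_i=\min\{(1-\mu)\delta_i,\ \mu\Gamma\}$. Then
\[
g_i(y)\ge\frac{D(y-q_u)+\tau_i}{\mu}\qquad\text{for all } y\in[0,1].
\]
\end{lemma}

\begin{proof}
There is nothing to prove for $y\ge q_u$. For $y<q_i$, the claim is $(1-\mu)D(q_u-y)\ge\tau_i$, which holds because $D(q_u-y)>\delta_i$. On $[q_i,q_u)$ both sides are affine. At $q_i$ the left side is positive and the right side is not. As $y\uparrow q_u$, they tend to $\Gamma$ and to $\tau_i/\mu\le\Gamma$.
\end{proof}

For a set $U$ of $B$-players, define
\begin{equation}\label{eq:H}
H(U)=\frac D2\,w(U,U^c)+\sum_{i\in U}k_i(\tau_i-\delta_0).
\end{equation}
Adding $i$ to $U$ increases $H$ by $k_i(D(y-q_u)+\tau_i)$. If we replace $g_i$ by the lower bound in Lemma \ref{lem:minorant}, we therefore obtain a logit process that is reversible with respect to $\exp(-\beta H/\mu)$. We call it the \emph{comparison process}. Reversibility requires the same $\mu$ for all players, and the best choice of $\mu$ produces the trimming.

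\subsection{Time to Domination}

For a common limit $\delta$, we have $M(z)=(1-\vartheta)\delta$. This equals $\delta_0$ at
\begin{equation}\label{eq:dc}
\delta_c=\frac{\delta_0}{1-\vartheta}=\left(\frac1{\delta_0}-\frac1\Gamma\right)^{-1}.
\end{equation}
Above this value, $B$ disappears entirely.

\begin{theorem}\label{thm:time}
Assume \eqref{eq:assume}, and fix $K$, $m$, and $\delta>\delta_c$. For every sufficiently large $\beta$ there is a constant $T$ such that, on every network in $\mathcal G(K,m)$ with all $\delta_i\ge\delta$ and from every initial state,
\[
\PP(T_A>t)\le n\,2^{-\lfloor t/T\rfloor}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

Thus $T_A=O(\log n)$ with high probability. This order is optimal from the all-$B$ state, because every clock must ring at least once.

\section{Networks That Resist Diffusion}\label{sec:slow}

We now turn to the case $M(z)<\delta_0$.

\begin{theorem}\label{thm:slow}
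Assume \eqref{eq:assume}. Consider a trust distribution with finitely many values, and let $z\in(0,1]$ satisfy $M(z)<\delta_0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $Q(z)<(b-c)/2$;
\item[(b)] the only values are $0$ and some $\delta<b-c$, and $b-c\le2(a-d)$.
\end{enumerate}
Then for every $\eps>0$ there is a three-dimensional periodic family of weighted networks with this trust distribution such that, for all large $\beta$ and $L$, the process started from all-$B$ satisfies
\[
\PP\big(\sigma_B(t)\ge z-\eps\big)\ge1-\eps\qquad\text{for every }t\le e^{L}.
\]
Two dimensions suffice if the least trusting players have threshold above $1/3$.
\end{theorem}

Multiplying all weights by a constant has the same effect as multiplying $\beta$ and $\beta'$ by it. Such networks therefore exist at every noise level.

The construction starts from a small group of players whose outside links are divided into inputs and outputs. If the inputs use $B$, the group spends almost all of its time at $B$, even when the outputs use $A$. We arrange that the outputs weigh more than the inputs. A highly trusting member starts the move to $B$ by a single mistake, and the less trusting members make the return to $A$ even less likely than that mistake. Each such group can hold more weight at $B$ than is needed to hold the group itself. Chaining the groups creates one-way influence in an undirected network, which we use to implement Toom's rule.

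The first corollary answers the question in \cite{LEN} about partial trust, in the worst case over networks and locations.

\begin{corollary}\label{cor:portion}
Assume \eqref{eq:assume}. Let a share $p\in(0,1)$ of the players have limit $\delta\in(0,b-c)$, and let the others be self-interested. Suppose that $\delta<(b-c)/2$ or $b-c\le2(a-d)$. Put
\[
p_c=\frac{\delta_0}{\delta}+\frac{\delta_0}{\Gamma}.
\]
The guaranteed share is $0$ if $p\le p_c$, and it is $(p-p_c)/(1-p_c)$ if $p>p_c$.
\end{corollary}

\begin{proof}
Here $zM(z)=\delta\max\{0,(1-\vartheta)z-(1-p)\}$. Hence $M(z)-\delta_0$ has the sign of $(1-p_c)z-(1-p)$. Apply Theorems \ref{thm:share} and \ref{thm:slow}.
\end{proof}

The average threshold equals $1/2$ at $p=\delta_0/\delta$. The second term in $p_c$ is due to the form of the mistakes, and it does not vanish as the noise tends to zero.

\begin{corollary}\label{cor:critical}
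Assume \eqref{eq:assume} and $\delta_c\le(b-c)/2$, and let all players have limit $\delta$. If $\delta>\delta_c$, then on each class $\mathcal G(K,m)$ we have $T_A=O(\log n)$ with high probability for all large $\beta$. If $\delta<\delta_c$, then some periodic family of weighted networks has $\EE T_A\ge\exp(\Omega(n^{1/3}))$ from all-$B$, for all large $\beta$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:time}, and Theorem \ref{thm:slow}(a) with $z=1$.
\end{proof}

\begin{remark}
Write $x=\delta_0/(b-c)$. The condition $\delta_c\le(b-c)/2$ is $2x+\vartheta\le1$. Since $\vartheta<x$, it holds whenever $b-c\le3(a-d)$. If $\beta'\ge\beta$, then $\vartheta<x/2$, and it holds whenever $b-c\le5(a-d)$.
\end{remark}

Weights are used to reach the exact value $\delta_c$. The critical limit exceeds $\delta_0$ even without them.

\begin{theorem}\label{thm:simple}
Assume \eqref{eq:assume}. There is a $\delta_s>\delta_0$, depending only on the payoffs and on $\beta'/\beta$, with the following property. For every common limit $\delta<\delta_s$ and every $\eps>0$, the conclusion of Theorem \ref{thm:slow} holds with $z=1$ on a two-dimensional periodic family of simple unweighted graphs.
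\end{theorem}

\section{Numerical Examples}\label{sec:num}

The first payoff matrix simulated in \cite{LEN} has $(a,b,c,d)=(8,4,2,7)$. With $\beta'=\beta$,
\[
\delta_0=\tfrac12,\qquad\Gamma=5,\qquad\vartheta=\tfrac1{10},\qquad\delta_c=\tfrac59 .
\]
Since $b-c=2(a-d)$, Corollary \ref{cor:portion} applies to every $\delta\in(0,2)$. Table \ref{tab:share} lists some values of its formula.

\begin{table}[h]
\centering
\caption{Critical portion and guaranteed share of $A$ for $(a,b,c,d)=(8,4,2,7)$ and $\beta'=\beta$.}
\label{tab:share}
\begin{tabular}{|c||c|c|c|c|}
\hline
$\delta$ & $p_c$ & $p=0.5$ & $p=0.8$ & $p=0.95$\\ \hline\hline
$0.6$ & $14/15$ & $0$ & $0$ & $1/4$\\ \hline
$0.75$ & $23/30$ & $0$ & $1/7$ & $11/14$\\ \hline
$1$ & $3/5$ & $0$ & $1/2$ & $7/8$\\ \hline
$1.5$ & $13/30$ & $2/17$ & $11/17$ & $31/34$\\ \hline
\end{tabular}
\end{table}

\begin{example}
Give every player the limit $0.54$. Each threshold is then about $0.487$, so every player prefers $A$ when its neighbors are evenly divided. Nevertheless, on some two-dimensional periodic family, $B$ keeps almost the whole market for a time $\exp(\Omega(\sqrt n))$ at low noise. With the limit $0.56$ and sufficiently low noise, $A$ takes over the same networks in time $O(\log n)$.
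\end{example}

\section{Conclusion}\label{sec:concl}

We analyzed noisy LTE diffusion on networks of polynomial growth without a mean-field approximation. Under \eqref{eq:assume} and at low noise, a trimmed mean of trust gives a share that the superior alternative reaches in bounded time. A common limit above $\delta_c$ gives domination in logarithmic time. Both criteria are sharp over weighted networks in the ranges stated in Section \ref{sec:slow}.

For a firm that does not know the network, the criterion needs only the payoffs, the ratio of the sensitivities, and the degree-weighted distribution of trust. It also shows that average goodwill can mislead. Within the range of Theorem \ref{thm:slow}(a), further raising the limits of the most trusting fraction $\vartheta$ of the customers does nothing for the guarantee.

Two cases remain open. Outside conditions (a) and (b), Theorem \ref{thm:share} still holds, but we have no matching network. On unweighted graphs, we know only that the critical limit lies between $\delta_s$ and $\delta_c$.

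\appendices

\section{Proof of Theorem \ref{thm:share}}\label{ap:share}

Dividing the payoffs and trust limits by $D$, and multiplying $\beta$ and $\beta'$ by $D$, leaves the dynamics unchanged. We therefore take $D=1$ in all appendices. Then
\[
q_u=b-c,\qquad q_i=q_u-\delta_i,\qquad\delta_0=q_u-\tfrac12,\qquad\Gamma>q_u .
\]

\begin{lemma}\label{lem:growth}
For every $\eta>0$ there is an $R=R(K,m,\eta)$ with the following property. In any network of $\mathcal G(K,m)$, if $j\in U\subseteq[n]$, then there is a set $W$ with $j\in W\subseteq U\cap\ball(j,R)$ and $w(W,U\setminus W)\le\eta\vol(W)$.
\end{lemma}

\begin{proof}
Let $V_r=\vol(U\cap\ball(j,r))$. We have $V_0\ge1/K$ and $V_r\le K^3r^m$ for $r\ge1$. Hence $V_{r+1}\le(1+\eta)V_r$ for some $r$ bounded in terms of $K,m,\eta$. For $W=U\cap\ball(j,r)$ we have $w(W,U\setminus W)\le V_{r+1}-V_r$.
\end{proof}

Let $V=\vol([n])$, $\bar\delta=Q((1-\vartheta)z)$, and $\mu=\bar\delta/(\bar\delta+\Gamma)$. Since $\delta_0<M(z)\le\bar\delta<\Gamma$, we have $\delta_0/(\delta_0+\Gamma)<\mu<1/2$. For this $\mu$, the numbers in Lemma \ref{lem:minorant} are $\tau_i=(1-\mu)\min\{\delta_i,\bar\delta\}$. Put
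\[
F(U)=\sum_{i\in U}k_i(\tau_i-\delta_0),\qquad
\phi(x)=\int_0^x\big((1-\mu)\min\{Q(u),\bar\delta\}-\delta_0\big)\,du .
\]
A set $U$ of share $x$ has $F(U)\ge V\phi(x)$. Using $(1-\mu)\bar\delta=\mu\Gamma$ and $\vartheta\Gamma=\delta_0$, we obtain
\[
\phi(z)=(1-\mu)zM(z)+\vartheta z\mu\Gamma-\delta_0z=(1-\mu)z\big(M(z)-\delta_0\big)>0 .
\]
The function $\phi$ is convex and $\phi(0)=0$, so $\phi(x)\ge\phi(z)$ for $x\ge z$. By \eqref{eq:crit} and $\mu<1/2$, every set of share at least $z$ satisfies
\begin{equation}\label{eq:Flow}
F(U)\ge V\left(\frac{\mu\log2}{\beta\bar k}+\frac\eps2\right).
\end{equation}

Let $\eta=\eps/8$. Apply Lemma \ref{lem:growth} repeatedly, each time to the set of players not yet removed. This partitions the network into pieces $S$ of bounded size with $\sum_Sw(S,S^c)\le2\eta V$. In each piece, run the comparison process with all outside players held at $B$. The pieces evolve independently. The union $U_t$ of their $B$-sets contains the $B$-set of the LTE process.

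The stationary law of a piece is $\pi(U)=\pi(\varnothing)e^{-\beta E(U)/\mu}$ for $U\subseteq S$, where
\[
E(U)=H(U\cup S^c)-H(S^c)\ge F(U)-\tfrac12w(S,S^c).
\]
The entropy of $\pi$ is $(\beta/\mu)\EE_\pi E-\log\pi(\varnothing)$, and it is at most $|S|\log2$. Therefore
\[
\EE_\pi F\le\frac{\mu|S|\log2}{\beta}+\frac12w(S,S^c).
\]
In any unit time interval, with probability bounded below, every player of $S$ rings and all these marks force $A$ in every state. Thus the pieces approach stationarity at a uniform rate. After a bounded time, the expectation of $F$ in each piece is within $\eta\vol(S)$ of its stationary value. Summing over the pieces gives
\[
\EE F(U_t)\le V\left(\frac{\mu\log2}{\beta\bar k}+\frac\eps4\right).
\]
Now $F(U_t)$ is a sum of at most $n$ independent, uniformly bounded terms, and $V\ge n/K$. Hoeffding's inequality and \eqref{eq:Flow} prove the theorem. \qed

\section{Proof of Theorem \ref{thm:time}}\label{ap:time}

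The comparison process shows that a given player is unlikely to use $B$. This bound alone does not give extinction, because the time needed to reach it is exponential in $\beta$. We strengthen it to a doubly exponential bound, using the following inequality \cite{OSSS}. Suppose that a function $f\in\{0,1\}$ of finitely many independent variables is computed by a randomized decision tree that reads each variable with probability at most $\rho$. Then
\begin{equation}\label{eq:osss}
2\operatorname{Var}(f)\le\rho\sum_e\PP(\text{resampling variable $e$ changes }f).
\end{equation}

By monotonicity, we may assume that all limits equal $\delta$ and that the process starts from all-$B$. The positive constants $\xi,\xi',C,C_1$ below do not depend on $\beta$ or on the network. For $h\in[0,1]$, let $X^h$ be the process in which the log-odds of choosing $A$ are $\beta k_ig_i(y)-h$. Thus $X^0$ is the LTE process. In every $X^h$, a player with no $B$-neighbor chooses $A$ surely.

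\emph{Step 1: A local bound.} Take $\mu=\delta/(\delta+\Gamma)$. Then $\kappa=\tau_i-\delta_0=\delta\Gamma/(\delta+\Gamma)-\delta_0$ is positive, since $\delta>\delta_c$. Take $R$ from Lemma \ref{lem:growth} with $\eta=\kappa$. Let $Y^j$ be the comparison process on $S_j=\ball(j,R)$, with its log-odds lowered by $1$ and all outside players held at $B$. It is less favorable to $A$ than every $X^h$. Its stationary law $\pi_j$ is proportional to $\exp(-\beta H(U)/\mu+|U|)$ on the sets $U\supseteq S_j^c$.

If $j\in U$, deleting the set $W$ of Lemma \ref{lem:growth} lowers $H$ by at least
\[
\kappa\vol(W)-\tfrac12w(W,U\setminus W)\ge\frac{\kappa}{2K}.
\]
Since $|S_j|$ is bounded, $\pi_j(j\text{ uses }B)\le e^{-\xi\beta}$ for large $\beta$.

\emph{Step 2: Conditioning on the clocks.} Call an interval $[l,l+1]$, with $l$ an integer, a \emph{reset} for $j$ if every player of $S_j$ rings in it and all their marks force $A$ in $Y^j$ in every state. This has probability at least $e^{-C_1\beta}$. Put
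\[
T_0=\lceil e^{(C_1+1)\beta}\rceil+1,\qquad T=\lceil T_0e^{\xi\beta}\rceil .
\]
A given run of $T_0-1$ unit intervals has no reset for $j$ with probability at most $\exp(-e^\beta)$.

Fix a player $o$, and let $f$ indicate that $o$ uses $B$ at time $T$. Define the \emph{cone} as the smallest set of rings that contains the last ring of $o$ before $T$ and, with each ring, the last earlier ring of each neighbor, whenever these rings exist. Let $Z$ consist of $o$ and all neighbors of players that ring in the cone. The state of $o$ at time $T$ is determined by the marks in the cone and the initial states in $Z$. Counting paths of successive rings gives
\[
\PP\big(Z\not\subseteq\ball(o,r)\big)\le\frac{(KT)^r}{r!}\le2^{-r}\qquad(r\ge6KT).
\]
In particular, $\EE|Z|^2\le CT^{2m}$.

Call the clocks \emph{typical} if two conditions hold. First, $Z\subseteq\ball(o,6KT)$. Second, for every $j$ in this ball and every run of $T_0-1$ unit intervals in $[0,T]$, the conditional probability of no reset for $j$, given the clocks, is at most $e^{-\xi\beta}$. There are $e^{O(\beta)}$ such pairs of a player and a run. By Markov's inequality and a union bound, the clocks are typical except with probability $\exp(-e^{\xi'\beta})$.

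Fix typical clocks. Each individual update preserves $\pi_j$, and a reset makes all copies of $Y^j$ agree. Hence, if $X^h$ is started from all-$B$ at time $s$, then
\begin{equation}\label{eq:local}
\PP(j\text{ uses $B$ at time }t\mid\text{clocks})\le2e^{-\xi\beta}
\qquad(j\in Z,\ s+T_0\le t\le T).
\end{equation}

\emph{Step 3: The decision tree.} Let $\theta(h)$ be the conditional mean of $f$ under $X^h$. Choose $s$ uniformly in $[0,T/2]$. Start from all-$B$ at time $s$ and process the later rings of the cone in order, reading a mark only when the revising player has a $B$-neighbor. If $o$ ends at $A$, monotonicity shows that $f=0$. Otherwise, read all marks of the cone. By \eqref{eq:local}, each mark is read with probability at most
\[
\rho=\frac{2T_0}{T}+2(K+1)e^{-\xi\beta}\le Ce^{-\xi\beta}.
\]

In the process started at time $0$, let $p_e$ be the probability of choosing $A$ at ring $e$, given the earlier marks. Let $\Delta_e$ indicate that forcing the two possible outcomes at $e$ gives different values of $f$. Neither quantity depends on the mark of $e$. Resampling that mark changes $f$ with probability $2\EE[p_e(1-p_e)\Delta_e]$. Differentiating in $h$ one ring at a time gives
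\[
\theta'(h)=\sum_e\EE[p_e(1-p_e)\Delta_e].
\]
So \eqref{eq:osss} yields $\theta'\ge\theta(1-\theta)/\rho$. By \eqref{eq:local}, $\theta\le1/2$ on $[0,1]$, and hence $\theta(0)\le e^{-1/(2\rho)}$. Averaging over the clocks and decreasing $\xi'$, we obtain $\EE f\le\exp(-e^{\xi'\beta})$ for the LTE process.

\emph{Step 4: Iteration.} Since $T=e^{O(\beta)}$, the Cauchy--Schwarz inequality gives $\EE[|Z|f]\le1/2$ for large $\beta$, uniformly in $o$. Let $\psi(t)=\max_i\PP(i\text{ uses $B$ at time }t)$, and define $f$ and $Z$ from the clocks and marks in $[t,t+T]$. Player $o$ can use $B$ at time $t+T$ only if $f=1$ and some member of $Z$ uses $B$ at time $t$. The pair $(f,Z)$ is independent of the state at time $t$. Therefore
\[
\psi(t+T)\le\psi(t)\max_o\EE[|Z|f]\le\psi(t)/2 .
\]
A union bound over the players completes the proof. \qed

\section{Proof of Theorem \ref{thm:slow}}\label{ap:slow}

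\subsection{Reliable Gadgets}

A \emph{gadget} is a finite weighted graph in which each player has a trust limit, an input weight $\alpha_i>0$, and an output weight $\omega_i>0$. Both weights count toward the degree $k_i$. Its \emph{isolated chain} follows \eqref{eq:rule} with the inputs counted as $B$ and the outputs counted as $A$. Its \emph{surplus} is $\sum_i(\omega_i-\alpha_i)$.

A gadget is \emph{reliable} if there are $\xi,C>0$ such that the following holds for large $\beta$. If the isolated chain starts from all-$B$, or has already run for a time at least $e^{C\beta}$, then the probability that it contains an $A$-player at some moment of a given unit interval is at most $e^{-\xi\beta}$. A disjoint union of reliable gadgets is reliable.

Define the \emph{cost} of a switch to $A$ as $k_i\max\{0,-g_i(y)\}$ and that of a switch to $B$ as $k_i\max\{0,g_i(y)\}$. A switch of cost $\chi$ has rate between $e^{-\beta\chi}/2$ and $e^{-\beta\chi}$. Costs add along sequences of switches, and \emph{free} means of cost zero. The next lemma is a form of Ellison's radius--coradius argument \cite{Ell00}.

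\begin{lemma}\label{lem:reliable}
Let $\Omega$ be the set of states from which all-$B$ can be reached for free. Suppose that, for some $R<\infty$:
\begin{enumerate}
\item[(i)] every switch out of all-$B$ has positive cost;
\item[(ii)] all-$B$ can be reached from every state at cost at most $R$;
\item[(iii)] every sequence from all-$B$ to a state outside $\Omega$ costs more than $R$.
\end{enumerate}
Then the gadget is reliable.
\end{lemma}

\begin{proof}
The chain is irreducible, by (ii) and because every switch to $A$ has positive rate. By the Markov chain tree formula \cite{FW}, the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the products of their rates.

Take a tree of finite cost directed toward a state $X$ other than all-$B$. Follow it from all-$B$ until it reaches $X$ or leaves $\Omega$, and delete the edges traversed. Add free routes to all-$B$ from the states that lost their outgoing edge, and a cheapest route from $X$. Every state can now reach all-$B$, so the resulting graph contains a tree directed toward all-$B$. If the deleted part stayed in $\Omega$, we removed a positive cost and added none. Otherwise we removed more than $R$ and added at most $R$. In both cases the new tree is strictly cheaper. Hence the stationary probability of $X$ is exponentially small in $\beta$.

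Together with (i), this gives the required estimate for the stationary chain. By monotonicity it also holds from all-$B$. By (ii), any copy of the chain visits all-$B$ in each unit interval with conditional probability at least a constant times $e^{-R\beta}$. After such a visit, its $A$-set stays inside that of the stationary copy. So we may take $C=R+1$.
\end{proof}

\begin{lemma}\label{lem:amplifier}
Under the hypotheses of Theorem \ref{thm:slow}, there are reliable gadgets with positive surplus whose trust distributions are arbitrarily close to that of the least trusting share $z$ of the population.
\end{lemma}

\begin{proof}
\emph{Case (a).} Since $\Gamma>q_u$, there is an integer $r$ with $\Gamma/q_u<r<2\Gamma/q_u$. Take a path of players $0,1,\dots,r$ with unit edge weights and any trust limits at most $Q(z)<q_u/2$. For small $\eta>0$, set
\begin{align*}
k_0&=r/\Gamma, & \alpha_0&=(1-q_u+\eta)k_0,\\
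k_i&=1/(\delta_i+\eta), & \alpha_i&=(1-q_u)k_i\qquad(1\le i\le r).
\end{align*}
The rest of each degree is output weight. It is positive because $(q_u-\eta)k_0>1$ and $q_uk_i>2$ for $i\ge1$.

A player $i\ge1$ with $j$ path neighbors at $B$ sees $y=q_u-j(\delta_i+\eta)$. If $j\ge1$, then $y<q_i$, so switching to $B$ is free and switching to $A$ costs $j$. If the neighbor of player $0$ uses $B$, then player $0$ sees $y=q_u-\eta-1/k_0<q_u/2$, which is below its threshold. Switching to $B$ is then free, and switching to $A$ costs more than $1$. If that neighbor uses $A$, then $y=q_u-\eta$, and switching to $B$ has a cost $R<k_0\Gamma=r$.

Thus $B$ spreads along the path for free from any player, and $\Omega$ contains every state except possibly all-$A$. Conditions (i) and (ii) of Lemma \ref{lem:reliable} follow. For (iii), consider a sequence from all-$B$ to all-$A$, and charge each edge to the first switch to $A$ at one of its endpoints. The other endpoint uses $B$ at that moment. Each switch therefore costs at least the number of edges charged to it, and the total is at least $r>R$. The path is reliable. Its surplus is
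\begin{equation}\label{eq:surplus}
2\Big(\delta_0\sum_{i=0}^rk_i-r-\eta k_0\Big).
\end{equation}

It remains to assign the limits. Let $v\in(0,z)$ solve
\[
\Gamma v=\int_0^{z-v}\big(Q(u)+\eta\big)\,du .
\]
At $v=\vartheta z$ and $\eta=0$, the left side is $\delta_0z$ and the right side is $zM(z)<\delta_0z$. So $v$ stays below $\vartheta z$ by a fixed amount as $\eta\to0$.

Give player $0$ the limit $Q(u)$ with $u$ uniform on $[z-v,z]$. Give each other player the limit $Q(u)$, where $u$ has density $(Q(u)+\eta)/(\Gamma v)$ on $[0,z-v]$. In both ranges, the expected degree contributed by an interval $du$ is $k_0\,du/v$. The expected volume is therefore $k_0z/v$, and it is distributed over the limits in the required proportions. By \eqref{eq:surplus}, the expected surplus is $2k_0(\delta_0z/v-\Gamma-\eta)$, which is positive for small $\eta$. By the law of large numbers, a suitable finite disjoint union of such paths proves the lemma.

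\emph{Case (b).} Let $p$ be the share with limit $\delta$. In view of case (a), we may assume that $z>1-p$ and $x=\delta/q_u\in[1/2,1)$. Put $k_1=(1-p)/z$. The condition $M(z)<\delta_0$ gives $1-k_1=\lambda(\vartheta+\delta_0/\delta)$ for some $\lambda\in(0,1)$. Since $q_u\le2/3$, we have $\vartheta<\delta_0/q_u\le1/4$. Hence
\[
k_1>\frac34-\frac1{4x}\ge\frac x2\ge\frac14 ,
\]
and, using $1-q_u\ge q_u/2$,
\begin{equation}\label{eq:room}
q_uk_1>\delta_0,\qquad(1-q_u)k_1>\delta/4>\delta\vartheta .
\end{equation}

Take a path $0,1,2$ with limits $\delta,0,\delta$ and degrees $k_0=\lambda\vartheta$, $k_1$, and $k_2=\lambda\delta_0/\delta$. It has volume one and exactly the required trust distribution. Set $w_{01}=\delta k_0$, $w_{12}=(\delta+\eta)k_2$, and
\[
\omega_0=(q_u-\eta)k_0-w_{01},\qquad
\omega_1=(q_u-\eta)k_1-w_{12},\qquad
\omega_2=q_uk_2-w_{12}.
\]
The rest of each degree is input weight. By \eqref{eq:room} and $\delta<q_u$, all input and output weights are positive for small $\eta$. The surplus is $2(\delta_0-\lambda\delta_0-\eta)$, which is also positive.

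From any state, player $0$ can switch to $B$ at cost at most $R=\Gamma k_0=\lambda\delta_0$. Players $1$ and $2$ can then follow for free. While player $1$ uses $B$, both end players are below their thresholds, so the state is in $\Omega$. In such a state, a switch to $A$ costs more than $w_{01}$ for player $0$ and exactly $w_{12}$ for player $2$. If player $2$ uses $B$, a switch of player $1$ to $A$ costs at least $w_{12}$ when player $0$ uses $B$, and at least $w_{12}-w_{01}$ otherwise. Every sequence from all-$B$ that switches player $1$ therefore costs at least $w_{12}>R$. Lemma \ref{lem:reliable} applies.
\end{proof}

\subsection{Toom's Argument with Variable Delays}

Let $\bm v_1,\dots,\bm v_m$ be the standard basis of $\ZZ^m$, and let $\bm v_0=-(\bm v_1+\dots+\bm v_m)$. We need a version of Toom's theorem in which errors may propagate within one time step. The proof adapts the spanning argument of \cite{Toom,BS,Gacs}.

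\begin{lemma}\label{lem:toom}
Suppose that some points of $\ZZ_L^m\times\{0,1,\dots\}$ are \emph{faults} and some are \emph{bad}. Suppose that each bad point $(x,s)$ that is not a fault has two bad \emph{parents} $(x+\bm v_l,s')$ and $(x+\bm v_{l'},s'')$, with $l\ne l'$ and $s',s''\in\{s-1,s\}$. Faults have no parents, and the parent relation has no directed cycle. Finally, suppose that any $N$ given distinct points are all faults with probability at most $\eta^N$. For every $\eps>0$, if $\eta$ is small enough and $L$ is large enough in terms of $m$ and $\eps$, then each point with $s\le e^L$ is bad with probability at most $\eps$.
\end{lemma}

\begin{proof}
Lift the configuration periodically to $\ZZ^m$. A bad point has finitely many ancestors, since its ancestral paths project to a finite acyclic graph. Define linear forms $\ell_0,\dots,\ell_m$ of the spatial coordinate by $\ell_j(\bm v_j)=-m$ and $\ell_j(\bm v_l)=1$ for $l\ne j$. They sum to zero. The \emph{span} of a list of points $z_0,\dots,z_m$, called poles, is $\sum_j\ell_j(z_j)$. A \emph{fork} is an edge joining the two parents of a point.

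Let $\mathcal C$ be a finite set of bad points that is closed under taking parents and connected by parent edges. We claim that, for any poles in $\mathcal C$, there is a connected graph on a subset of $\mathcal C$ that contains the poles and has $N\ge1$ faults, $N-1$ forks, and $P$ parent edges, where
\begin{equation}\label{eq:span}
P+\text{span}\le(m+1)(N-1).
\end{equation}

We use induction on $|\mathcal C|$. A single point is a fault and has span zero. Otherwise, choose a point $z\in\mathcal C$ that is not a parent of any point of $\mathcal C$. By connectedness it has parents $u$ and $u'$. Move each pole $z_j=z$ to a parent whose direction is not $\bm v_j$. Each move raises the span by one and requires at most one parent edge. It therefore suffices to prove \eqref{eq:span} for the new poles.

The set $\mathcal C\setminus\{z\}$ has at most two components, those of $u$ and $u'$, and each is closed under taking parents. If one component contains all poles, apply the induction hypothesis to it. If not, apply it to both, replacing each absent pole by $u$ in the first component and by $u'$ in the second. Join the two graphs by the fork $uu'$. Let $J$ index the poles in the second component. The two spans add up to the span of the poles plus
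\[
\sum_{j\in J}\ell_j(u)+\sum_{j\notin J}\ell_j(u')=\sum_{j\in J}\big(\ell_j(u)-\ell_j(u')\big)\ge-(m+1).
\]
The components have no fault in common, so adding their two inequalities proves \eqref{eq:span}.

Apply the claim to a bad point $(x,s)$ together with its ancestors, with all poles at $(x,s)$. The graph has at most $(m+2)(N-1)$ edges. Hence some walk from $(x,s)$ with at most $C_0N$ points visits $N$ distinct faults, where $C_0=2(m+2)$. Its steps come from a fixed finite set and change each spatial coordinate by at most $2$.

Let $r=\lfloor L/2\rfloor$. Among $r$ consecutive points of the walk, distinct points remain distinct on the torus. If $C_0N>r$, cut the walk into at most $2C_0N/r$ segments of at most $r$ points. One segment contains at least $r/(2C_0)$ distinct faults. Counting whole walks when $C_0N\le r$, and segments otherwise, bounds the probability that $(x,s)$ is bad by
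\[
\sum_{N\ge1}(C_1\eta)^N+L^m(s+1)\,C_1^{\,r}\,\eta^{r/(2C_0)},
\]
where $C_1$ depends only on $m$. This is at most $\eps$ for small $\eta$, large $L$, and $s\le e^L$.
\end{proof}

\subsection{The Network}

Fix a gadget from Lemma \ref{lem:amplifier}. Let $q$ be the threshold of the least trusting players. Under either hypothesis $q>1/4$. Take $m=3$, or $m=2$ if $q>1/3$. For small $\zeta>0$, put
\[
\alpha_i'=\frac{\alpha_i}{1-\zeta},\qquad\omega_i'=\omega_i-\zeta\alpha_i',\qquad
I=\sum_i\alpha_i',\qquad O=\sum_i\omega_i' .
\]
We choose $\zeta$ so that all $\omega_i'>0$, $O>I$, and $1/(m+1)+2\zeta<q$. Note that $\alpha_i'+\omega_i'=\alpha_i+\omega_i$.

\emph{Layers.} Each cell has layers $0,1,\dots,h$. Layer $j\ge1$ consists of $N_j$ copies of the gadget, where $N_{j+1}=\lfloor N_jO/I\rfloor$. Each of its players demands weight $\alpha_i'$ from layer $j-1$ and offers weight $\omega_i'$. Layer $0$ consists of $N_0=\lceil N_1I/\zeta\rceil$ \emph{gates}, which are single players with degree one and threshold $q$. A gate in cell $x$ offers weight $\zeta$. It demands weight $(1-\zeta)/(m+1)$ from the last layer of each of the cells $x+\bm v_0,\dots,x+\bm v_m$.

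We take $N_1$ large, as specified below, and in particular large enough that the $N_j$ increase. We then take $h$ so large that $N_hO\ge N_0$ and the gates have at most a fraction $\zeta$ of the volume. The total demand on each layer is now at most its total offer.

Meet each demand by edges to all players of the supplying layer, with weights proportional to their offers. Copies of the same player in a layer have equal unused offers. Spend these on equal-weight edges among those copies. Every player then has exactly its prescribed degree.

\emph{Comparison with isolated chains.} We regard each gate as a copy of a one-player gadget with degree one and output weight $1/(m+1)+2\zeta$. This gadget is reliable by Lemma \ref{lem:reliable}. Call a layer \emph{good} if at most a fraction $\zeta$ of its copies contain an $A$-player. A layer $j\ge1$ is \emph{fed} if layer $j-1$ is good. Layer $0$ is fed if at least $m$ of its $m+1$ supplying layers are good.

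In a fed layer $j\ge1$, the weight from player $i$ to $A$-players outside its copy is at most $\omega_i'+\zeta\alpha_i'=\omega_i$. A fed gate has $A$-weight at most $1/(m+1)+2\zeta$. So, while a layer is fed, each copy is no more favorable to $A$ than its isolated chain.

Choose constants $\xi,C$ that witness the reliability of both gadgets, and put $T=\lceil e^{C\beta}\rceil$. Define the \emph{shadow} of a copy at time $t\ge T$ by running its isolated chain from all-$A$ at time $(\lfloor t/T\rfloor-1)T$, with the copy's own clocks and marks. For $t<T$, run it from all-$B$ at time $0$. A layer \emph{errs} when more than a fraction $\zeta$ of its shadows contain an $A$-player. Monotonicity gives the following implication.
\begin{itemize}
\item[$(*)$] If a layer is not good at time $t$, then it errs at time $t$ or is not fed at some time in $[t-2T,t)\cap[0,\infty)$.
\end{itemize}
The shadows of different copies are independent. So layer $j$ errs during a given interval $[l,l+1)$, with $l$ an integer, with probability at most $2^{N_j}e^{-\xi\beta\zeta N_j}$. Choose $N_1$ so that $\xi\zeta N_j>C$ for all $j\ge0$. This choice does not depend on $\beta$.

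\emph{Application of Lemma \ref{lem:toom}.} Divide time into periods of length $2(h+1)T$. Declare $(x,s)$ a fault if some layer of cell $x$ errs in period $s-1$ or $s$. The probability $\eta_\beta$ of this event tends to zero as $\beta\to\infty$, uniformly in $x$ and $s$. The event depends only on the clocks and marks of cell $x$ in periods $s-2,s-1,s$. Hence any $N$ distinct points are all faults with probability at most $\eta_\beta^{N/3}$.

Declare $(x,s)$ bad if the last layer of cell $x$ fails to be good at some time in period $s$, and call the first such time its onset. If a bad point is not a fault, apply $(*)$ through its $h+1$ layers, starting at the onset. This produces two supplying cells whose last layers fail to be good at a strictly earlier time, in period $s-1$ or $s$. Take the corresponding points as parents. Onsets decrease strictly from a point to its parents, so there is no directed cycle. Lemma \ref{lem:toom} applies.

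By $(*)$ again, any layer of cell $x$ can fail to be good in period $s$ only if $(x,s)$ is a fault or one of its $2(m+1)$ possible parents is bad. For large $\beta$ and $L$, and $s\le e^L$, this has probability at most $\zeta$. The expected share of $A$ in the network constructed so far is therefore at most $2\zeta$ at every time $t\le e^L$.

Finally, we match the trust distribution exactly. We may assume $\eps<z$. By Lemma \ref{lem:amplifier} and the choice of $\zeta$, the constructed part can have a distribution as close as we wish to that of the least trusting share $z$. If this part is to form a share $z-\eps/2$ of the whole network, it then uses strictly less than the prescribed volume of each trust value. In each cell, supply the remainder of each value by two players joined by an isolated edge of suitable weight. For $\zeta\le\eps^2/4$, Markov's inequality gives $\PP(\sigma_B(t)\ge z-\eps)\ge1-\eps$. \qed

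\section{Proof of Theorem \ref{thm:simple}}\label{ap:simple}

\emph{The gadget.} Choose an integer $r\ge3$ with $(r+2)/(2r+1)<q_u$. Put $R=2(2r+1)\Gamma$, and choose an integer $J\ge r$ with $(2J+1)\delta_0>R$. Take three pairs of players $X,Y,Z$, and join each player of $Y$ to each player of $X\cup Z$ by a unit edge. The degrees and outside weights are as follows.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
Pair & Degree & Input & Output\\ \hline\hline
$X$ & $2r+1$ & $r-1$ & $r$\\ \hline
$Y$ & $2J+1$ & $J-1$ & $J-2$\\ \hline
$Z$ & $2J+1$ & $J-1$ & $J$\\ \hline
\end{tabular}
\end{center}
If $I$ is the total input, then the total output is $I+2$. Set
\[
\delta_s=q_u-\frac{I+1}{2I+3}>\delta_0 .
\]
For $\delta<\delta_s$, the common threshold $q$ exceeds $(I+1)/(2I+3)$, and hence also $J/(2J+1)$, $r/(2r+1)$, and $1/3$.

The players of $X$ always see $y<q_u$. From any state they can both switch to $B$ at total cost at most $R$. Then $Y$, followed by $Z$, can switch for free. While $Y\cup Z$ uses $B$, the players of $X$ are below their thresholds, so the state lies in $\Omega$. In such a state every player of $Y\cup Z$ has $A$-weight at most $J$, and its switch to $A$ costs more than $(2J+1)\delta_0>R$. By Lemma \ref{lem:reliable}, the gadget is reliable, with some constants $\xi,C$.

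\emph{The wiring.} Regard inputs and outputs as half-edges. Each cell of $\ZZ_L^2$ has gadget layers of sizes $N_1,\dots,N_h$, all multiples of $3$, with $N_{j+1}=N_j(I+1)/I$. Between consecutive layers place $I+2$ \emph{hubs}, one for each output half-edge of the gadget. Attach each hub to that half-edge in every copy of the earlier layer. List the input half-edges of the later layer player by player, and assign them to the hubs cyclically. No multiple edge arises, since each player has fewer than $I+2$ inputs.

A hub has $N_j$ edges to the earlier layer and at most $N_j(I+1)/(I+2)+1$ edges to the later one. If the earlier layer is good, the fraction of its neighbors using $A$ is at most
\[
\zeta+\frac{I+1}{2I+3}+\frac1{N_j}.
\]

Before the first layer of cell $x$, place another $I+2$ hubs. Attach each to its output half-edge in the $l$th third of the last layer of cell $x+\bm v_l$, for $l=0,1,2$. Assign the inputs of the first layer to these hubs cyclically. If two of the three supplying layers are good, the fraction of $A$-neighbors of such a hub is at most
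\[
\frac13+2\zeta+\frac{N_1+1}{N_h}.
\]
Both bounds are below $\min\{q,1/2\}$ when $\zeta$ is small and $h$ and $N_1$ are large. All half-edges have been used, and the graph is simple.

\emph{The dynamics.} Call a layer of hubs good if all of its members use $B$, and fed if the corresponding condition above holds. A gadget layer is fed if the preceding hubs are good. All of its inputs then use $B$, so its copies are bounded by their isolated chains as before.

A fed hub chooses $A$ with probability at most $e^{-\beta\delta_0N_1}$. Define its shadow using this probability, and say that a layer of hubs errs if any of its shadows uses $A$. With $T=\lceil e^{C\beta}\rceil$, this happens in a unit interval with probability at most $(I+2)(e^{-T}+2e^{-\beta\delta_0N_1})$. Choose $N_1$ so that $\delta_0N_1>C$ and $\xi\zeta N_1>C$.

Implication $(*)$ now holds for all $2h$ layers. With periods of length $4hT$, the fault probability tends to zero as $\beta\to\infty$. The application of Lemma \ref{lem:toom} in Appendix \ref{ap:slow} shows that the expected share of $A$ is at most $2\zeta$ for $t\le e^L$. Markov's inequality with $\zeta\le\eps^2/2$ completes the proof. \qed

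\end{document}
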